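\documentclass[fleqn,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,times,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\KL}{\textnormal{\textsc{kl}}}
\newcommand{\pfm}{\textnormal{\textsc{pfm}}}
\newcommand{\new}{\textnormal{\textsc{new}}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{A short proof of asymptotic exactness for partially-factorized\\ variational Bayes in high-dimensional probit models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational methods make Bayesian binary regression feasible with thousands of predictors, but they seldom come with a guarantee of recovering the posterior. One such guarantee is due to Fasano, Durante and Zanella, who proved that the Kullback--Leibler error of their partially-factorized approximation for probit regression vanishes as the number of predictors $p$ diverges. Their proof rests on a limit analysis of the divergence between multivariate truncated normals. We show that this analysis can be avoided. The posterior density of the $n$ augmented data is everywhere at least $\kappa^{-n/2}$ times a product of half-normal densities, where $\kappa$ is the condition number of their prior covariance matrix. Hence the variational error is at most $(n/2)\log\kappa$, and the theorem follows because $\kappa\to1$. The argument holds under the original assumption on the design, for all responses and all prior variances. It also yields exactness after one coordinate ascent iteration, and allows $n$ to grow slowly with $p$.\\

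\noindent\textit{Some key words:} Condition number; Data augmentation; Kullback--Leibler divergence; Probit regression; Truncated normal distribution; Variational Bayes.
\end{abstract}

\section{Introduction}\label{sec_1}

The cost of posterior sampling in high dimensions has made variational approximations a standard tool in Bayesian regression \citep{blei}, and has raised the question of when such approximations can be trusted. Probit regression with Gaussian priors is a natural test case \citep{chopin}. Its posterior is a unified skew-normal \citep{durante}, but exact inference involves Gaussian orthant probabilities whose dimension is the sample size $n$. The mean-field approximation of \citet{consonni} avoids these integrals by treating the coefficients as independent of the augmented data of \citet{albert}.

\citet{fdz} showed that this independence assumption can cause a bias which persists as the number of predictors $p$ diverges. They proposed to factorize only the distribution of the augmented data; see \citet{anceschi} for a review covering a wider class of models. Their main result, Theorem~3 of that article, states that the Kullback--Leibler (\textsc{kl}) divergence between this partially-factorized approximation and the exact posterior tends to zero in probability as $p\to\infty$, with $n$ fixed.

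The original proof, which is the only one we know of, identifies the optimal conditional distribution of the coefficients, compares the optimum with a product of half-normal densities, and rescales the augmented data. It then applies a continuity result for the divergence between multivariate truncated normals \citep[Lemma~S4]{fdz}, which carries the analytic work. There, the divergence is expanded into three terms. The orthant probabilities are handled by the Portmanteau theorem, the determinants by continuity, and the remaining integral by constructing an integrable envelope and applying dominated convergence. General results on factorized approximations do not directly replace this step. \citet{margossian} give bounds in terms of a condition number, but for Gaussian targets without truncation. \citet{lacker} treat strongly log-concave targets through logarithmic Sobolev and Poincar\'e inequalities, and their main theorem assumes a smooth log-density on the whole space.

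In Section~\ref{sec_22} we remove the need for a continuity result. The point is to set the variance parameter of the half-normals equal to the \emph{smallest eigenvalue} of the prior covariance of the augmented data, rather than to the deterministic value around which the eigenvalues concentrate. Under the latter choice the ratio between the half-normal product and the posterior can be unbounded. Under ours it is bounded by a constant that tends to one, so the divergence never has to be evaluated. The resulting proof uses neither the form of the variational optimum nor any condition on the prior variance. Section~\ref{sec_23} collects further consequences of the same inequality.

The comparison with a half-normal product and the second-moment calculation for the design are taken from \citet{fdz}. The density bound adapts the warm-start argument of log-concave sampling, in which a narrow Gaussian placed at the mode is compared with the target \citep{dalalyan,dwivedi}; see also \citet{ascolani}, who control the initialization of probit Gibbs samplers through a different density ratio. Our observation is that this argument is unaffected by truncation to an orthant, and that the narrow density it produces is admissible for the variational problem. Complete proofs are in the Appendix.

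\section{Accuracy of partially-factorized inference for probit models}\label{sec_2}

\subsection{Model formulation and variational family}\label{sec_21}

Let $X$ be an $n\times p$ design matrix with rows $x_i^\T=(x_{i1},\ldots,x_{ip})$, and let $\nu_p^2>0$. In augmented form, the probit model is
\[
y_i=1(z_i>0)\quad(i=1,\ldots,n),\qquad (z\mid\beta)\sim\mathrm{N}_n(X\beta,I_n),\qquad\beta\sim\mathrm{N}_p(0,\nu_p^2I_p).
\]
Marginally, $z\sim\mathrm{N}_n(0,\Sigma)$ with $\Sigma=I_n+\nu_p^2XX^\T$. Observing $y$ amounts to observing that $z$ lies in the orthant $\mathbb{A}=\{z:s_iz_i>0,\ i=1,\ldots,n\}$, where $s_i=2y_i-1$. Therefore, as in \citet{holmes},
\begin{equation}\label{eq_post}
p(\beta,z\mid y)=p(\beta\mid z)\,p(z\mid y),\qquad p(z\mid y)=C^{-1}\exp(-z^\T\Sigma^{-1}z/2)\,1(z\in\mathbb{A}),
\end{equation}
with $C$ a normalizing constant. Throughout, $a\ge1$ and $b$ denote the smallest and largest eigenvalues of $\Sigma$, and $\kappa=b/a$ is its condition number.

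The partially-factorized family $\mathcal{Q}_{\pfm}$ consists of all densities of the form $q(\beta\mid z)\prod_{i=1}^nq(z_i)$. The approximation $q^*_{\pfm}(\beta,z)$ is defined as the minimizer of $\KL\{q(\beta,z)\,\|\,p(\beta,z\mid y)\}$ over this family, where $\KL(f\,\|\,g)=E_f\{\log(f/g)\}$. Inference on the coefficients relies on its marginal $q^*_{\pfm}(\beta)$.

\subsection{Asymptotic exactness of partially-factorized variational Bayes}\label{sec_22}

We adopt the random design in Assumption~3 of \citet{fdz}, which permits dependence across both units and predictors. The sample size is fixed, except in Corollary~\ref{cor_n}.

\begin{assumption}\label{ass}
Every $x_{ij}$ has mean $0$, variance $\sigma_x^2$ and fourth moment at most $c_x<\infty$. Moreover, for all $i$ and all $i'\neq i$, the following quantities vanish as $p\to\infty$:
\begin{itemize}
\item[(a)] $p^{-1}\sum_{j=1}^p\cov(x_{ij},x_{i'j})$;
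\item[(b)] $p^{-2}\sum_{j=1}^p\sum_{j'\ne j}\cov(x_{ij}^2,x_{ij'}^2)$;
\item[(c)] $p^{-2}\sum_{j=1}^p\sum_{j'\ne j}\cov(x_{ij}x_{i'j},x_{ij'}x_{i'j'})$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{teo_main}
For every design $X$, response $y$ and prior variance $\nu_p^2>0$,
\begin{equation}\label{eq_main}
\KL\{q^*_{\pfm}(\beta)\,\|\,p(\beta\mid y)\}\le(n/2)\log\kappa.
\end{equation}
Under Assumption~\ref{ass}, and for any sequence $\nu_p^2>0$, it follows that $\max_{y}\KL\{q^*_{\pfm}(\beta)\,\|\,p(\beta\mid y)\}\to0$ in probability as $p\to\infty$.
\end{theorem}

Theorem~\ref{teo_main} contains Theorem~3 of \citet{fdz}, which is stated under the additional conditions $\sup_p\nu_p^2<\infty$ and $p\nu_p^2\to\alpha\in(0,\infty]$. The reason behind \eqref{eq_main} is that the joint posterior is a mixture giving weight $\kappa^{-n/2}$ to a member of $\mathcal{Q}_{\pfm}$. The divergence of that member from the posterior is at most minus the logarithm of its weight, and the optimum can only do better. When $p$ is large, the rows of $X$ are nearly orthogonal and of nearly equal length, so the weight is close to one.

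\subsection{Prediction, growing sample size and coordinate ascent}\label{sec_23}

The results of this section are not needed for Theorem~\ref{teo_main}. The first is a quantitative form of Corollary~2 in \citet{fdz} on predictive probabilities. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

\begin{corollary}\label{cor_pred}
For every $X$, $y$ and $\nu_p^2>0$,
\[
\sup_{x_{\new}\in\mathbb{R}^p}\bigl|E_{q^*_{\pfm}(\beta)}\{\Phi(x_{\new}^\T\beta)\}-E_{p(\beta\mid y)}\{\Phi(x_{\new}^\T\beta)\}\bigr|\le(n\log\kappa)^{1/2}/2,
\]
and the right-hand side tends to $0$ in probability under Assumption~\ref{ass}.
\end{corollary}

\citet{fdz} also ask about regimes in which $n$ grows with $p$, which their limit argument does not reach. Since \eqref{eq_main} holds in every dimension, it gives a partial answer.

\begin{corollary}\label{cor_n}
Let the $x_{ij}$ be independent with mean $0$, variance $\sigma_x^2>0$ and fourth moment at most $c_x$, and let $n^4/p\to0$. Then $\max_y\KL\{q^*_{\pfm}(\beta)\,\|\,p(\beta\mid y)\}=O_P(n^2p^{-1/2})=o_P(1)$.
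\end{corollary}

In practice, $q^*_{\pfm}$ is computed by coordinate ascent. Let $\Lambda=\Sigma^{-1}$ and $\sigma_i^2=1/\Lambda_{ii}$. Starting from $\bar z^{(0)}\in\mathbb{R}^n$, iteration $t$ visits $i=1,\ldots,n$ in turn and sets
\begin{equation}\label{eq_cavi}
\mu_i^{(t)}=-\sum_{k<i}\frac{\Lambda_{ik}}{\Lambda_{ii}}\bar z_k^{(t)}-\sum_{k>i}\frac{\Lambda_{ik}}{\Lambda_{ii}}\bar z_k^{(t-1)}.
\end{equation}
The factor $q^{(t)}(z_i)$ is then the $\mathrm{N}(\mu_i^{(t)},\sigma_i^2)$ density truncated to $s_iz_i>0$, and $\bar z_i^{(t)}$ is its mean. The output is $q^{(t)}_{\pfm}(\beta,z)=p(\beta\mid z)\prod_{i=1}^nq^{(t)}(z_i)$. This is Algorithm~2 of \citet{fdz}, rewritten through Woodbury's identity $\Lambda=I_n-X(\nu_p^{-2}I_p+X^\T X)^{-1}X^\T$. The density bound behind Theorem~\ref{teo_main} also recovers their Theorem~4, again for arbitrary prior variances.

\begin{theorem}\label{teo_one}
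Under Assumption~\ref{ass}, for any fixed $\bar z^{(0)}\in\mathbb{R}^n$ and any sequence $\nu_p^2>0$, we have $\max_y\KL\{q^{(1)}_{\pfm}(\beta)\,\|\,p(\beta\mid y)\}\to0$ in probability as $p\to\infty$.
\end{theorem}

\section{Future research directions}\label{sec_3}

The proof of \eqref{eq_main} uses only the fact that $p(z\mid y)$ is a centered Gaussian restricted to an orthant. It therefore applies unchanged to any prior $\mathrm{N}_p(0,\Omega)$, with $\Sigma=I_n+X\Omega X^\T$. A non-zero prior mean moves the center away from the vertex of the orthant and would require a modified comparison.

We do not claim that the rate in Corollary~\ref{cor_n} is sharp. Our bound is of first order in $\kappa-1$, whereas those of \citet{lacker} for smooth targets are quadratic in the interactions, which suggests an error of order $n^2/p$. The conjecture of \citet{fdz} that $n=o(p)$ suffices for asymptotic exactness is not settled here.

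\appendix
\section{Proofs of Lemmas, Theorems and Corollaries}

Theorem~\ref{teo_main} rests on two lemmas. The first is deterministic and contains the main idea. For $t>0$, let
\[
C_t=\int_{\mathbb{A}}\exp\{-\|z\|^2/(2t)\}\,\mathrm{d}z=(\pi t/2)^{n/2},
\]
so that $h(z)=C_a^{-1}\exp\{-\|z\|^2/(2a)\}\,1(z\in\mathbb{A})$ is a product of $n$ half-normal densities.

\begin{lemma}\label{lem_ratio}
For every $z\in\mathbb{A}$, we have $p(z\mid y)\ge\kappa^{-n/2}h(z)$.
\end{lemma}

\begin{proof}
By definition of $a$ and $b$, we have $\|z\|^2/b\le z^\T\Sigma^{-1}z\le\|z\|^2/a$. The first inequality gives $C\le C_b$ in \eqref{eq_post}, and the second then gives
\[
p(z\mid y)\ge C_b^{-1}\exp\{-\|z\|^2/(2a)\}=(C_a/C_b)\,h(z)=\kappa^{-n/2}h(z).
\]
\end{proof}

\begin{lemma}\label{lem_kappa}
Under Assumption~\ref{ass}, $\kappa\to1$ in probability as $p\to\infty$, for any sequence $\nu_p^2>0$.
\end{lemma}

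\begin{proof}
If $\sigma_x^2=0$, then $X=0$ and $\kappa=1$ almost surely, so suppose $\sigma_x^2>0$. Let $W=XX^\T/p$, with entries $W_{ii'}=p^{-1}\sum_jx_{ij}x_{i'j}$. We have $E(W_{ii})=\sigma_x^2$, while $E(W_{ii'})\to0$ for $i\ne i'$ by (a). Since $E(x_{ij}^2x_{i'j}^2)\le c_x$ by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_var}
\var(W_{ii'})\le\frac{c_x}{p}+\frac1{p^2}\sum_{j=1}^p\sum_{j'\ne j}\cov(x_{ij}x_{i'j},x_{ij'}x_{i'j'})\to0,
\end{equation}
by (b) if $i=i'$ and by (c) otherwise. Thus the Frobenius norm $\delta=\|W-\sigma_x^2I_n\|_F$ tends to $0$ in mean square, and hence in probability. The eigenvalues of $W$ lie within $\delta$ of $\sigma_x^2$, and $\Sigma=I_n+p\nu_p^2W$. Therefore, whenever $\delta<\sigma_x^2$,
\begin{equation}\label{eq_kappa}
1\le\kappa\le\frac{1+p\nu_p^2(\sigma_x^2+\delta)}{1+p\nu_p^2(\sigma_x^2-\delta)}\le\frac{\sigma_x^2+\delta}{\sigma_x^2-\delta},
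\end{equation}
which proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{teo_main}}

\begin{proof}
Marginalization cannot increase the \textsc{kl} divergence \citep{kl}, and the density $p(\beta\mid z)h(z)$ belongs to $\mathcal{Q}_{\pfm}$. Using these two facts, and then \eqref{eq_post} and Lemma~\ref{lem_ratio}, we obtain
\begin{align*}
\KL\{q^*_{\pfm}(\beta)\,\|\,p(\beta\mid y)\}
&\le\KL\{q^*_{\pfm}(\beta,z)\,\|\,p(\beta,z\mid y)\}\\
&\le\KL\{p(\beta\mid z)h(z)\,\|\,p(\beta,z\mid y)\}
=E_h\left\{\log\frac{h(z)}{p(z\mid y)}\right\}\le\frac n2\log\kappa.
\end{align*}
The bound does not depend on $y$, and it tends to $0$ in probability by Lemma~\ref{lem_kappa}.
\end{proof}

\subsection{Proof of Corollaries \ref{cor_pred} and \ref{cor_n}}

\begin{proof}[Proof of Corollary \ref{cor_pred}]
Pinsker's inequality states that $|E_f(\psi)-E_g(\psi)|\le\{\KL(f\,\|\,g)/2\}^{1/2}$ for every measurable $\psi$ with values in $[0,1]$. Take $\psi(\beta)=\Phi(x_{\new}^\T\beta)$, and apply \eqref{eq_main} and Lemma~\ref{lem_kappa}.
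\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_n}]
By independence, $E(W)=\sigma_x^2I_n$ and the covariances in \eqref{eq_var} are zero. Hence $E(\delta^2)\le c_xn^2/p$, so that $\delta=O_P(np^{-1/2})=o_P(1)$. When $\delta<\sigma_x^2$, combining \eqref{eq_main} and \eqref{eq_kappa} with $\log\kappa\le\kappa-1$ bounds the divergence, for every $y$, by $n\delta/(\sigma_x^2-\delta)=O_P(n^2p^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{teo_one}}

\begin{proof}
As $y$ takes finitely many values, we may fix it. All limits below are in probability. Let $h_i$ be the $i$th factor of $h$. Marginalization, \eqref{eq_post} and Lemma~\ref{lem_ratio} give
\begin{equation}\label{eq_one}
\KL\{q^{(1)}_{\pfm}(\beta)\,\|\,p(\beta\mid y)\}\le\KL\{q^{(1)}_{\pfm}(z)\,\|\,p(z\mid y)\}\le\frac n2\log\kappa+\sum_{i=1}^n\KL\{q^{(1)}(z_i)\,\|\,h_i(z_i)\}.
\end{equation}
By Lemma~\ref{lem_kappa}, only the univariate terms remain to be controlled.

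Put $m_i=s_i\mu_i^{(1)}/\sigma_i$, $\tau_i=a^{-1/2}\sigma_i$ and $M(m)=m+\phi(m)/\Phi(m)$. Under $q^{(1)}(z_i)$, the variable $u=s_iz_i/\sigma_i$ has density $\phi(u-m_i)/\Phi(m_i)$ on $(0,\infty)$, with mean $M(m_i)$ and second moment $1+m_iM(m_i)$. Under $h_i$ its density is $2\tau_i\phi(\tau_iu)$. The $i$th term of the sum in \eqref{eq_one} thus equals
\[
-\log\{2\tau_i\Phi(m_i)\}+m_iM(m_i)-m_i^2/2+(\tau_i^2-1)\{1+m_iM(m_i)\}/2,
\]
which is continuous in $(m_i,\tau_i)$ and vanishes at $(0,1)$. It suffices to show that $(m_i,\tau_i)\to(0,1)$.

The eigenvalues of $a\Lambda$ lie in $[1/\kappa,1]$, so $a\Lambda\to I_n$. Hence $\tau_i=(a\Lambda_{ii})^{-1/2}\to1$, and $\Lambda_{ik}/\Lambda_{ii}\to0$ for $k\ne i$. For $m_i$ we use induction on $i$, as do \citet{fdz}. Suppose that $m_k\to0$ for all $k<i$. Then $a^{-1/2}\bar z_k^{(1)}=s_k\tau_kM(m_k)\to s_kM(0)$ for $k<i$, while $a^{-1/2}\bar z_k^{(0)}$ is bounded for every $k$ because $a\ge1$. Dividing \eqref{eq_cavi} by $a^{1/2}$ gives $a^{-1/2}\mu_i^{(1)}\to0$, and so $m_i=s_i\tau_i^{-1}a^{-1/2}\mu_i^{(1)}\to0$.
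\end{proof}

\end{document}
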